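\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Performance Guarantees\\
for Simplified Risk Averse POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts under partial observability and must avoid rare, large
costs can score a policy by the conditional value at risk (CVaR) of its
return. This score is expensive to evaluate, and Pariente and Indelman
bounded it from both sides using a cheaper belief-MDP transition model.
We prove their bounds in three elementary steps: an integral formula for
CVaR, an inequality between minima of real numbers, and the inequality
$\prod_i(1-u_i)\ge 1-\sum_i u_i$. The proof needs no quantile functions,
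extremal distributions, couplings or recursion over the horizon, and it
treats the four cases of the theorem at once. It also halves the model
discrepancy that enters the bounds, and the factor one half is optimal.
Our statement restores a term for the first transition, without which the
printed theorem is false. The same steps give the finite sample guarantees
for the estimated bounds, in corrected form.
\end{abstract}

\section{Introduction}

An autonomous agent seldom observes its state exactly, and a policy that is
good on average may still expose it to unacceptable losses. Risk averse
partially observable Markov decision processes (POMDPs) address both
difficulties by applying a risk measure to the cost accumulated along a
trajectory of beliefs.

A standard choice of measure is the conditional value at risk (CVaR)
\cite{RU00}, the mean cost over the worst $\alpha$-fraction of outcomes. It
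is coherent \cite{ADEH99}, and its empirical version obeys concentration
inequalities \cite{Bro07,TL19}. Planning with CVaR or with other coherent
measures has been studied for MDPs \cite{CTMP15} and for POMDPs
\cite{AOI20}.

Simplification replaces an expensive part of a POMDP by a cheap one and
bounds the effect on the value. It has been applied to observation models
\cite{LBI24} and to belief-dependent rewards \cite{ZI22}. Pariente and
Indelman \cite{PI24} applied it to the belief-MDP transition model under
the CVaR objective. Their main theorem \cite[Theorem 4.6]{PI24} encloses
the original value between expressions in the simplified values at shifted
confidence levels. Their proof first controls the distribution of the
return by a recursion on differences of products of transition densities.
It then shifts and splits an integral of quantiles, in four cases. They
later proved this second step again by constructing two extremal
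distributions and integrating their quantiles \cite{PI25}, and they
extended the framework in \cite{PI26}.

In this paper we replace both steps. Apart from notation, the proof is the
following three lines:
\begin{gather*}
\alpha\,\CVaR_\alpha(X)=\alpha m+\int_m^M\min\{\alpha,\Pr(X>l)\}\,dl
  \qquad(m\le X\le M),\\
\min\{\alpha+\rho,y\}-\min\{\rho,y\}\le\min\{\alpha,x\}
  \le\min\{\alpha-\rho,y\}+\rho\qquad(x\ge0,\ |x-y|\le\rho),\\
P(E)\ge\E_s\Bigl[\ind_E\prod_i(1-u_i)\Bigr]\ge P_s(E)-\sum_i\E_s[u_i]
  \qquad\bigl(u_i=(1-p_i/q_i)^+\bigr).
\end{gather*}
Here $p_i$ and $q_i$ are the original and simplified transition densities.
The third line shows that the tail probabilities $x$ and $y$ of the two
returns are close. By the first line, the integral of the second line is
the theorem.

The ingredients have a history. The first line is the classical distortion
form of CVaR \cite{DVG06}, and Thomas and Learned-Miller \cite{TL19} apply
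an equivalent area formula to a confidence band around an empirical
distribution. The conclusion of the third line is a folklore simulation
lemma; see \cite{CZWH24} for a version for return distributions. Its proof
is a density form of the overlap argument of \cite{LP24} and of coupling
until the first mismatch, as used in \cite{AZK26}. We claim no novelty for
these two facts, and we prove both. The simplification comes from noticing
that the shifted confidence levels already appear in the scalar second
line, and that the boundary cases disappear once the first line is read at
every real level. Our contributions are
\begin{itemize}
\item A self-contained proof of the value function bounds with half the
  original discrepancy (Theorem~\ref{thm:main}), and of the accompanying
  tighter lower bound (Theorem~\ref{thm:tight}).
\item Short proofs of finite sample guarantees for both bounds
  (Theorems~\ref{thm:guar} and~\ref{thm:guartight}).
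\item Examples showing that the factor one half is optimal and that the
  statements printed in \cite{PI24} need correction
  (Appendix~\ref{app:remarks}).
\end{itemize}

\section{Preliminaries}

\subsection{Partially Observable Markov Decision Process}

A POMDP induces an MDP whose states are beliefs, that is, posterior
distributions of the hidden state. We use only this belief-MDP. Its
transition model has density $P(b'\mid b,a)$ with respect to a reference
measure $db'$, and its cost satisfies $|c(b,a)|\le R_{\max}$.

Fix times $k<T$, a belief $b_k$, an action $a_k$ and a policy $\pi$, and
let $a_i=\pi_i(b_i)$ for $i>k$. Write
\[
R_{k:i}\triangleq\sum_{j=k}^{i}c(b_j,a_j),\qquad R\triangleq R_{k:T},
\qquad D\triangleq(T-k+1)R_{\max}.
\]
The return $R$ is a function of the belief trajectory and lies in $[-D,D]$.

\subsection{Conditional Value-at-Risk}\label{sec:cvar}

For an integrable random variable $X$ and $\alpha\in(0,1]$, define
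\cite{RU00}
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(X)\triangleq\inf_{w\in\mathbb R}
\Bigl\{w+\frac1\alpha\E[(X-w)^+]\Bigr\}.
\end{equation}
Suppose that $X$ takes values in $[m,M]$, where $m<M$, and let
$G_X(l)\triangleq\Pr(X>l)$. For \emph{every real} $t$, put
\begin{equation}\label{eq:S}
S_X(t)\triangleq tm+\int_m^M\min\{t,G_X(l)\}\,dl .
\end{equation}

\begin{theorem}\label{thm:S}
For every real $t$ we have
$S_X(t)=\min_{w\in[m,M]}\{tw+\E[(X-w)^+]\}$, and
\begin{equation}\label{eq:cases}
S_X(t)=\begin{cases}
tM, & t\le0,\\
t\,\CVaR_t(X), & 0<t\le1,\\
\E[X]+(t-1)m, & t\ge1.
\end{cases}
\end{equation}
\end{theorem}

Appendix~\ref{app:S} gives the proof. The distribution of $X$ may have
atoms, here and throughout.

\section{Problem Formulation}

Let $P_s(b'\mid b,a)$ be a simplified transition density with respect to
the same reference measure. That measure may depend on $(b,a)$. On standard
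Borel spaces one can take the sum of the two transition kernels, so
assuming densities is no restriction.

We also write $P$ and $P_s$ for the two laws of the trajectory given $b_k$,
$a_k$ and $\pi$, and $\E_s$ for expectation under $P_s$. Let $Q(t)$ and
$Q_s(t)$ be the CVaR of $R$ at level $t$ under $P$ and $P_s$. These are the
functions $Q_P^\pi(b_k,a_k,t)$ and $Q_{P_s}^\pi(b_k,a_k,t)$ of \cite{PI24}.
The value function $V$ is the case $a_k=\pi_k(b_k)$, so every bound below
covers it too.

The discrepancy between the models is measured along the simplified
trajectory:
\begin{equation}\label{eq:eps}
\Delta_i\triangleq\int\bigl|P(b'\mid b_i,a_i)-P_s(b'\mid b_i,a_i)\bigr|\,db',
\qquad
\epsilon\triangleq\sum_{i=k}^{T-1}\E_s[\Delta_i].
\end{equation}
Fix $\alpha\in(0,1)$. The task is to bound $Q(\alpha)$ using only
$\epsilon$ and the simplified return.

In \cite{PI24} the sum in \eqref{eq:eps}, like the one in \eqref{eq:g}
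below, is printed as starting at $k+1$. This leaves out the transition from
$b_k$ to $b_{k+1}$. For $T=k+1$ the printed theorem would say that any two
models have the same value; Appendix~\ref{app:remarks} has a
counterexample. We therefore read the statements of \cite{PI24} with the
term $i=k$ included. The two readings agree when the first transition is
not simplified.

\section{Bounds for the V and Q functions}

Section~\ref{sec:cvarbounds} compares the CVaR of two random variables
with close tails. Section~\ref{sec:valuebounds} shows that the two returns
have close tails and deduces the main theorem.

\subsection{Theoretical CVaR bounds}\label{sec:cvarbounds}

\begin{theorem}\label{thm:compare}
Let $X$ and $Y$ take values in $[m,M]$, and suppose that
$|G_X(l)-G_Y(l)|\le\rho$ for all $l$. Then
\[
S_Y(\alpha+\rho)-S_Y(\rho)\le\alpha\,\CVaR_\alpha(X)
\le S_Y(\alpha-\rho)+\rho M .
\]
\end{theorem}

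The proof, in Appendix~\ref{app:compare}, integrates one scalar inequality.
Reading the result through \eqref{eq:cases} gives the four cases of
\cite[Theorem 4.1]{PI24}, with the range taken to contain both variables
as in \cite{PI25,PI26}. Each side uses only the corresponding half of the
hypothesis. A case that does not mention $m$, or $M$, extends to integrable
variables that are unbounded on that side. Indeed, clipping preserves the
hypothesis, and \eqref{eq:cvar} is continuous in $L^1$.

\subsection{Theoretical value function bounds}\label{sec:valuebounds}

At time $i$ the return is already known to be at least
$\underline R_i\triangleq R_{k:i}-(T-i)R_{\max}$. Define
\begin{equation}\label{eq:g}
g_i(l)\triangleq\E_s\bigl[\ind_{\underline R_i\le l}\,\Delta_i\bigr],
\qquad g(l)\triangleq\sum_{i=k}^{T-1}g_i(l).
\end{equation}
The indicator is the one in \cite[Theorem 4.4]{PI24}, rearranged. Since
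$|\underline R_i|\le D$, we have $g(D)=\epsilon$.

\begin{theorem}\label{thm:paths}
The two trajectory laws satisfy
\begin{enumerate}
\item $|P(E)-P_s(E)|\le\epsilon/2$ for every event $E$;
\item $|P(R\le l)-P_s(R\le l)|\le g(l)/2$ for every real $l$.
\end{enumerate}
\end{theorem}

This theorem and the next two are proved in Appendix~\ref{app:value}. Its
second part gives a lower bound that adapts to the threshold $l$.

\begin{theorem}[Tighter lower bound]\label{thm:tight}
Let $\theta\ge1/2$. Then $l\mapsto\min\{1,P_s(R\le l)+\theta g(l)\}$ is the
CDF of a random variable $Y^L$, and $\CVaR_\alpha(Y^L)\le Q(\alpha)$.
\end{theorem}

The choice $\theta=1$ is \cite[Theorem 4.5]{PI24}. The main theorem needs
only the first part of Theorem~\ref{thm:paths}. Let $S_s$ be the function
\eqref{eq:S} for the simplified return, with $[m,M]=[-D,D]$, and set
\begin{equation}\label{eq:LU}
L(\rho)\triangleq\frac{S_s(\alpha+\rho)-S_s(\rho)}{\alpha},\qquad
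U(\rho)\triangleq\frac{S_s(\alpha-\rho)+\rho D}{\alpha}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
For every $\rho\ge\epsilon/2$ we have $L(\rho)\le Q(\alpha)\le U(\rho)$.
Explicitly,
\begin{align*}
U(\rho)&=\begin{cases}
\frac{\alpha-\rho}{\alpha}Q_s(\alpha-\rho)+\frac\rho\alpha D, & \rho<\alpha,\\
D, & \rho\ge\alpha,
\end{cases}\\
L(\rho)&=\begin{cases}
\frac{\alpha+\rho}{\alpha}Q_s(\alpha+\rho)-\frac\rho\alpha Q_s(\rho),
  & \rho<1-\alpha,\\
\frac1\alpha\bigl[\E_s[R]-(\alpha+\rho-1)D-\rho\,Q_s(\rho)\bigr],
  & 1-\alpha\le\rho\le1.
\end{cases}
\end{align*}
Here $\rho\,Q_s(\rho)$ means $0$ when $\rho=0$, and $L(\rho)=-D$ when
$\rho>1$.
\end{theorem}

The choice $\rho=\epsilon$ gives all four cases of
\cite[Theorem 4.6]{PI24}. The printed sum $\epsilon-\Delta_k$ is also
admissible whenever $\Delta_k\le\epsilon/2$. Neither bound remains true if
$1/2$ is replaced by a smaller constant (Appendix~\ref{app:remarks}).

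\section{Bound estimation}

The results above hold for any two transition models with a common bounded
cost. In particular they hold for the particle belief MDPs of \cite{LBK23},
for which \cite{PI24} states its finite sample guarantees. We keep the same
notation in that setting.

\subsection{Q function estimator}\label{sec:qest}

Let $X_1,\dots,X_n$ be independent copies of $X\in[m,M]$. Define $\hat S$
by \eqref{eq:S} with the empirical tail
$\hat G(l)=\frac1n\sum_j\ind_{X_j>l}$. By Theorem~\ref{thm:S},
$\hat S(t)/t$ is the usual empirical CVaR for $0<t\le1$.

\begin{theorem}\label{thm:conc}
Let $t\in\mathbb R$ and $\delta\in(0,1)$. Each of the following holds with
probability at least $1-\delta$:
\begin{align}
\hat S(t)-S_X(t)&\le(M-m)\sqrt{\frac{\ln(1/\delta)}{2n}},\label{eq:over}\\
S_X(t)-\hat S(t)&\le(M-m)\sqrt{\frac{3t^+\ln(3/\delta)}{n}}.\label{eq:under}
\end{align}
\end{theorem}

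These are Brown's inequalities \cite{Bro07}, which \cite{PI24} cites, with
$3$ in place of $5$ under the second root and no continuity assumption.
Other variants are known; see for instance \cite{WKS23}. Returns often have
atoms, so Appendix~\ref{app:conc} derives this version from \eqref{eq:S}.

\subsection{CDF bound estimation}

In \cite{PI24}, $g_i(l)$ is estimated by importance sampling, with weights
at most $B$ and an unbiased estimate of $\Delta_i$. We assume the property
on which the analysis there rests: for each $i$ and $l$, the estimator
$\hat g_i(l)$ is an average of $N_\Delta$ independent variables with values
in $[0,2B]$ and mean $g_i(l)$. Put
\[
H\triangleq T-k,\qquad\hat g\triangleq\sum_{i=k}^{T-1}\hat g_i,\qquad
\hat\epsilon\triangleq\hat g(D).
\]
Hoeffding's inequality \cite{Hoe63} states that an average of $n$
independent variables, each in an interval of length $r$, deviates from its
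mean in a given direction by more than $x>0$ with probability at most
$\exp(-2nx^2/r^2)$. Applying it to each of the $H$ terms with $x=2v/H$
gives, for $v>0$,
\begin{equation}\label{eq:ghat}
\Pr\Bigl(\frac{g(l)}2>\frac{\hat g(l)}2+v\Bigr)
\le H\exp\Bigl(-\frac{2N_\Delta v^2}{B^2H^2}\Bigr).
\end{equation}

\subsection{Performance guarantees}\label{sec:guar}

Draw $C$ independent simplified returns, independently of $\hat\epsilon$.
Define $\hat L$ and $\hat U$ by \eqref{eq:LU}, with $S_s$ replaced by the
function $\hat S$ of this sample.

\begin{theorem}[Bound guarantees]\label{thm:guar}
Let $\delta\in(0,1)$, $v>0$ and
$N_\Delta\ge\frac{B^2H^2}{2v^2}\ln\frac{2H}\delta$. Let $\hat\rho$ be a
measurable function of $\hat\epsilon$ with $\hat\rho\ge\hat\epsilon/2+v$.
Then
\[
\Pr\bigl(\hat L(\hat\rho)-Q(\alpha)>\lambda_1+\lambda_2\bigr)\le\delta,
\qquad
\Pr\bigl(Q(\alpha)-\hat U(\hat\rho)>\lambda\bigr)\le\delta,
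\]
where
\[
\lambda_1=\frac{2D}\alpha\sqrt{\frac{\ln(4/\delta)}{2C}},\quad
\lambda_2=\frac{2D}\alpha\sqrt{\frac{3\hat\rho\ln(12/\delta)}{C}},\quad
\lambda=\frac{2D}\alpha\sqrt{\frac{3(\alpha-\hat\rho)^+\ln(6/\delta)}{C}}.
\]
\end{theorem}

See Appendix~\ref{app:guar} for the proof. This is a corrected form of
\cite[Theorem 5.4]{PI24}. All three parts of that theorem fail as printed,
even when the first transition is exact. Appendix~\ref{app:remarks} shows
this, repairs the formulas, and derives the repaired statement from
Theorem~\ref{thm:guar}.

For the tighter lower bound, fix bins $-D=l_0<\dots<l_I=D$ and $\eta>0$,
and put
\[
\hat F(l)\triangleq\min\{1,P_s(R\le l)+\hat g(l_j)+\eta\}
\qquad\text{for }l\in(l_{j-1},l_j].
\]
A draw from $\hat F$ means $Y=\inf\{l\in(-D,D]:\hat F(l)\ge W\}$, where $W$
is a fresh uniform variable on $(0,1)$. Let $\hat Q^L$ be the empirical
CVaR at level $\alpha$ of $N_\Delta$ such draws.

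\begin{theorem}\label{thm:guartight}
Let $\delta\in(0,1)$ and
$N_\Delta\ge\frac{B^2H^2}{2\eta^2}\ln\frac{2IH}\delta$. Then
\[
\Pr\Bigl(\hat Q^L-Q(\alpha)>
\frac{2D}\alpha\sqrt{\frac{\ln(2/\delta)}{2N_\Delta}}\Bigr)\le\delta .
\]
\end{theorem}

Appendix~\ref{app:guar} proves this as well. It implies
\cite[Theorem 5.5]{PI24}, whose margin has $\ln(4/\delta)$ in place of
$\ln(2/\delta)$. The sample size required there is
$\frac{2B^2(H-1)^2}{\eta^2}\ln\frac{8I(H-1)}\delta$, which is defined for
$H\ge2$ and then exceeds ours.

\section{Conclusions}

The simplification bounds for risk averse POMDPs are the integral of an
inequality between real numbers. The only fact needed about the dynamics is
that the probability of an event changes by at most $\epsilon/2$, and this
follows from one product inequality. The same tools give the tighter lower
bound and, with standard concentration, the finite sample guarantees. We
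have not addressed the practical difficulty, noted in \cite{PI24}, of
evaluating belief transition densities. The restored first term also
requires the discrepancy at the current belief to be estimated or bounded.

\appendix
\section{Appendix}

The first four proofs below form the complete proof of the main theorem.

\subsection{Proofs of section \ref{sec:cvar}}\label{app:S}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
For $w\in[m,M]$,
\[
tw+\E[(X-w)^+]=tm+\int_m^w t\,dl+\int_w^M G_X(l)\,dl\ \ge\ S_X(t).
\]
Equality holds when $G_X\ge t$ on $(m,w)$ and $G_X\le t$ on $(w,M)$. Such a
$w$ exists because $G_X$ is nonincreasing. For $0<t\le1$ the left side is
nonincreasing in $w\le m$ and increasing in $w\ge M$, so its minimum over
$[m,M]$ is $t\,\CVaR_t(X)$. For $t\le0$ the integrand in \eqref{eq:S} is
$t$, and for $t\ge1$ it is $G_X$. This gives the other two values.
\end{proof}

\subsection{Proofs of section \ref{sec:cvarbounds}}\label{app:compare}

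\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Put $x=G_X(l)$ and $y=G_Y(l)$. Applying $\min\{\alpha,\cdot\}$ to
$(y-\rho)^+\le x\le y+\rho$ gives
\[
\min\{\alpha+\rho,y\}-\min\{\rho,y\}\ \le\ \min\{\alpha,x\}\ \le\
\min\{\alpha-\rho,y\}+\rho ,
\]
since the left side is $0$ for $y\le\rho$ and $\min\{\alpha,y-\rho\}$
otherwise. Integrate over $l\in[m,M]$ and add $\alpha m$.
\end{proof}

\subsection{Proofs of section \ref{sec:valuebounds}}\label{app:value}

\begin{proof}[Proof of Theorem~\ref{thm:paths}, part 1]
For $k\le i<T$ let $p_i=P(b_{i+1}\mid b_i,a_i)$,
$q_i=P_s(b_{i+1}\mid b_i,a_i)$ and $u_i=(1-p_i/q_i)^+\in[0,1]$, with
$u_i=0$ where $q_i=0$. Since $p_i\ge q_i(1-u_i)$,
\[
P(E)=\int_E\prod_i p_i\,db_{k+1:T}
\ \ge\ \E_s\Bigl[\ind_E\prod_i(1-u_i)\Bigr]
\ \ge\ P_s(E)-\sum_i\E_s[u_i].
\]
Both $p_i$ and $q_i$ integrate to one, so
$\E_s[u_i\mid b_{k:i}]=\int(q_i-p_i)^+db_{i+1}=\Delta_i/2$. Hence
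$P(E)\ge P_s(E)-\epsilon/2$. The complement of $E$ gives the other
direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $E=\{R>l\}$ shows that the tails of the two returns differ by at
most $\epsilon/2\le\rho$. Apply Theorem~\ref{thm:compare} on $[-D,D]$. The
explicit formulas are \eqref{eq:cases} substituted into \eqref{eq:LU}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}, part 2]
Fix $l$. Let $\tilde P$ be the trajectory law whose step $i$ has density
$p_i$ if $\underline R_i\le l$ and $q_i$ otherwise. This is well defined
because $\underline R_i$ depends only on $b_{k:i}$. The proof of part 1 did
not use the Markov property, so it applies to $\tilde P$, with
$\ind_{\underline R_i\le l}\,\Delta_i$ in place of $\Delta_i$. Thus
$|\tilde P(R\le l)-P_s(R\le l)|\le g(l)/2$. A trajectory with $R\le l$ has
$\underline R_i\le l$ for all $i$, so it has the same density under
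$\tilde P$ and $P$. Hence $\tilde P(R\le l)=P(R\le l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The function $g$ is the distribution function of the finite measure
$A\mapsto\sum_i\E_s[\ind_{\underline R_i\in A}\,\Delta_i]$ on $[-D,D]$.
Therefore $\min\{1,P_s(R\le l)+\theta g(l)\}$ is the CDF of a variable in
$[-D,D]$. By Theorem~\ref{thm:paths}, $G_{Y^L}(l)\le P(R>l)$ for all $l$,
and \eqref{eq:S} is monotone in the tail.
\end{proof}

\subsection{Proofs of section \ref{sec:qest}}\label{app:conc}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $w$ attain the minimum for $S_X(t)$ in Theorem~\ref{thm:S}. Using the
same $w$ for $\hat S(t)$ gives
\[
\hat S(t)-S_X(t)\le\frac1n\sum_j(X_j-w)^+-\E[(X-w)^+],
\]
and \eqref{eq:over} follows from Hoeffding's inequality.

For \eqref{eq:under} we may assume $t>0$, since otherwise
$\hat S(t)=S_X(t)=tM$. Put $q(l)=\min\{t,G_X(l)\}$ and
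$\xi(l)=(q(l)-\hat G(l))^+$, and let $\bar\xi$ be the average of $\xi$ over
$[m,M]$. By \eqref{eq:S},
\[
S_X(t)-\hat S(t)\le(M-m)\bar\xi .
\]
The Chernoff bound \cite[Chapter 4]{MU05} states that
$\Pr(Z/n<q-x)\le\exp(-nx^2/(2q))$ for $Z\sim\mathrm{Bin}(n,q)$, $q>0$ and
$x\ge0$. The variable $n\hat G(l)$ is binomial with success probability at
least $q(l)$, and $q(l)\le t$. Hence
$\Pr(\xi(l)>x)\le\exp(-nx^2/(2t))$, which is trivial if $q(l)=0$. For the
convex function $\phi(x)=\exp(nx^2/(3t))$ this gives
\[
\E[\phi(\xi(l))]=1+\int_1^\infty\Pr\bigl(\phi(\xi(l))>y\bigr)\,dy
\le1+\int_1^\infty y^{-3/2}\,dy=3 .
\]
By Jensen's inequality $\E[\phi(\bar\xi)]\le3$. By Markov's inequality,
$\phi(\bar\xi)\le3/\delta$ with probability at least $1-\delta$, and
\eqref{eq:under} follows.
\end{proof}

\subsection{Proofs of section \ref{sec:guar}}\label{app:guar}

\begin{proof}[Proof of Theorem~\ref{thm:guar}]
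By \eqref{eq:ghat} at $l=D$, we have $\hat\rho\ge\epsilon/2$ except with
probability at most $\delta/2$. Condition on a value of $\hat\epsilon$ for
which this holds. The law of the $C$ returns is unchanged, and
Theorem~\ref{thm:main} gives
\begin{align*}
\alpha\bigl(\hat L(\hat\rho)-Q(\alpha)\bigr)
  &\le(\hat S-S_s)(\alpha+\hat\rho)+(S_s-\hat S)(\hat\rho),\\
\alpha\bigl(Q(\alpha)-\hat U(\hat\rho)\bigr)
  &\le(S_s-\hat S)(\alpha-\hat\rho).
\end{align*}
In the first line apply \eqref{eq:over} and \eqref{eq:under}, each with
$\delta/4$. In the second apply \eqref{eq:under} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guartight}]
By \eqref{eq:ghat}, except with probability at most $\delta/2$ we have
$g(l_j)/2\le\hat g(l_j)+\eta$ for $j=1,\dots,I$. Condition on such a
$\hat g$. Since $g$ is nondecreasing, Theorem~\ref{thm:paths} shows that a
draw $Y$ satisfies
\[
\Pr(Y\le l)\ge\hat F(l)\ge P(R\le l)\qquad(-D<l\le D).
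\]
So $\CVaR_\alpha(Y)\le Q(\alpha)$ by \eqref{eq:S}. Apply \eqref{eq:over} to
the draws, with $t=\alpha$ and $\delta/2$.
\end{proof}

\subsection{Remarks on the original statements}\label{app:remarks}

These remarks concern the preprint \cite{PI24} only. All examples are fully
observed, with one action and $R_{\max}=1$. The two models move identically
and deterministically until the last transition. That transition leads to a
bad state with probability $d$ under $P$ and $d_s$ under $P_s$, and to a
good state otherwise. Thus $\epsilon=2|d-d_s|$.

\paragraph{The first transition and the factor one half.}
Let $T=k+1$. Give cost $1$ to the initial and bad states and cost $-1$ to
the good state, so that $R\in\{0,2\}$ and $D=2$.
\begin{itemize}
\item If $d_s=0$ and $0<d<\alpha$, then $Q(\alpha)=2d/\alpha$, while
  $U(\rho)=2\rho/\alpha$ for $0\le\rho\le d$.
\item If $d=0$ and $0<d_s<\min\{\alpha,1-\alpha\}$, then $Q(\alpha)=0$,
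  while $L(\rho)=2(d_s-\rho)/\alpha$ for $0\le\rho\le d_s$.
\end{itemize}
Each bound is attained at $\rho=\epsilon/2$ and fails for every smaller
$\rho\ge0$. The sums that start at $k+1$ are empty here, so Theorems
4.4--4.6 of \cite{PI24} fail without the term $i=k$.

\paragraph{The printed finite sample bounds.}
Write $\hat Q_t=\hat S(t)/t$. Theorem 5.4 of \cite{PI24} uses
\begin{align*}
\alpha L_1&=(\alpha+\hat\epsilon-4v)\hat Q_{\alpha+\hat\epsilon}
  -\hat\epsilon\,\hat Q_{\hat\epsilon-4v}
  &&\text{if }\hat\epsilon+\alpha<1,\\
\alpha L_2&=\hat Q_1-(\hat\epsilon+4v)\hat Q_\alpha
  -(\alpha+\hat\epsilon+4v-1)D
  &&\text{if }\hat\epsilon+\alpha\ge1,\\
\alpha U&=(\alpha-\hat\epsilon+4v)\hat Q_{\alpha-\hat\epsilon}
  +\hat\epsilon D
  &&\text{if }\hat\epsilon<\alpha.
\end{align*}
It asserts that these bound $Q(\alpha)$ with probability $1-\delta$, up to
margins that vanish as $C\to\infty$. Take $T=k+2$, so that $D=3$ and the
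first transition is exact. Let $d=0$, $v=0.001$, and estimate $\epsilon$
without error.
\begin{itemize}
\item Let every cost be $-1$ and $\alpha=1/2$. Then $d_s=0.1$ gives
  $L_1-Q(\alpha)=4vD/\alpha$, and $d_s=0$ gives $Q(\alpha)-U=4vD/\alpha$,
  for every $C$.
\item Let the bad state cost $1$ and all others $0$, with $d_s=0.1$ and
  $\alpha=0.8$. Then $Q(\alpha)=0$, whereas almost surely
  $\alpha L_2\to0.1-0.204\cdot0.125-0.012>0$.
\end{itemize}
So each of the three assertions fails for large $C$.

\paragraph{The repaired statement.}
Three changes suffice.
\begin{enumerate}
\item In $L_1$ and $U$, replace the products
  $4v\hat Q_{\alpha\pm\hat\epsilon}$ by $4vD$.
\item In $L_2$, replace $\hat Q_\alpha$ by $\hat Q_{\hat\epsilon+4v}$.
\item In both lower bounds, use our $\lambda_1$ as the first margin. The
  printed ones are $-\lambda_1$ and a term of order $1/C$.
\end{enumerate}
The remaining printed margins are our $\lambda_2$, $\lambda_2$ and
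$\lambda$, with the factor $5$ in place of $3$ and with $\hat\rho$ equal to
$\hat\epsilon$, $\hat\epsilon+4v$ and $\hat\epsilon$ respectively. The
printed sample size $\frac{8B^2H^2}{v^2}\ln\frac{8H}\delta$ exceeds ours.
Theorem~\ref{thm:guar} now gives each part.
\begin{itemize}
\item $L_1$ is defined only when $\hat\epsilon>4v$, and then
  $\hat\rho=\max\{\hat\epsilon,\hat\epsilon/2+v\}$ equals $\hat\epsilon$.
  The repaired $L_1$ is at most $\hat L(\hat\epsilon)$, because
  \eqref{eq:cvar} is nonincreasing in the level.
\item The repaired $L_2$ equals $\hat L(\hat\rho)$ for
  $\hat\rho=\hat\epsilon+4v$.
\item The repaired $U$ equals $\hat U(\hat\epsilon)+4vD/\alpha$. This is at
  least $\hat U(\hat\rho)$ for $\hat\rho=\hat\epsilon+v$, because
  $\alpha\hat U(\rho)=-\alpha D+\int_{-D}^D\min\{\alpha,\hat G(l)+\rho\}\,dl$
  is $2D$-Lipschitz in $\rho$.
\end{itemize}

\end{document}
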